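# CONSISTENCY OF DIRICHLET POSTERIORS FROM INDIRECT OBSERVATIONS: WHEN DOES DISCRETENESS MATTER?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that a sample from an unknown distribution $G$ is seen through a known Markov kernel, not necessarily dominated, and that $G$ has a Dirichlet prior. We give a condition under which the discreteness of the prior is harmless. Roughly, no test should separate $k$ measurements of one subject from measurements of $k$ different subjects with level $e^{-\epsilon k^2}$ and error of the second kind $e^{-\epsilon k}$. Under this condition the posterior for the law of the observations is consistent whenever the true $G$ is absolutely continuous with respect to the base measure. No Kullback-Leibler or tail assumption is made. For every kernel, the condition is also necessary for a uniform form of consistency in which the prior may be given additional components.

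In two models the condition is equivalent to ordinary consistency at all such $G$. The first is a log-lifetime with bounded measurement error and a regular, known competing risk. The second is a sequence in Gaussian white noise, with a base measure of independent normal coordinates with variances $v_j$. There the condition is $\sum v_j^2<\infty$. If also $\sum v_j=\infty$, the posterior is consistent although almost every sampling distribution drawn from the prior is singular to the true one.

*Key words and phrases:* Bayesian consistency, Dirichlet process prior, undominated models, competing risks, functional data.

## 1 Introduction

We consider inference on a distribution $G$ when its sample $X_1,\dots,X_n$ is hidden and we observe $Z_i\sim K_{X_i}$ for a known kernel $K$. Shyamalkumar (1996) took $Z_i=X_i\wedge Y_i$, with the law of $Y_i$ known, and put a Dirichlet prior on $G$. He proved that the Bayes estimator is consistent on the integers and grossly inconsistent for continuous distributions. His heuristic was that a discrete prior expects ties, and, seeing none, concludes that the $X_i$ were not being observed. He drew the moral that Kullback-Leibler support is what matters. Our aim is to determine how visible ties must be before they do harm.

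The positive results on Dirichlet mixtures mostly rest on the theorem of Schwartz (1965). They assume a dominated kernel and verify Kullback-Leibler support; see Ghosal, Ghosh and Ramamoorthi (1999) and Wu and Ghosal (2008). Chae and Walker (2017) and Kleijn and Zhao (2019) give other sufficient conditions. The general results closest to ours are those of Barron (1988), who asks that the prior predictive merge with the true law of the sample, and of Kleijn (2021), whose remote contiguity covers undominated models. They leave open for which kernels a Dirichlet prior has these properties.

On the negative side there are particular examples, notably the bivariate censoring example of Pruitt (1992), simplified by Ghosh, Hjort, Messan and Ramamoorthi (2006). Chandra, Canale and Dunson (2023) show that posterior partitions can degenerate as the dimension grows. We know of no earlier criterion on the kernel that separates the two kinds of behavior.

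Here is our condition. Let $\alpha$ be a probability measure on the latent space and put $\mu=\int K_x\,\alpha(dx)$. Powers of measures denote products.

**Definition 1.1** Ties are *detectable* for $(K,\alpha)$ if there is an $\epsilon>0$ such that, for infinitely many $k$, some set $A_k$ of $k$-tuples satisfies
$$\mu^k(A_k)\le e^{-\epsilon k^2},\qquad \alpha\{x: K_x^k(A_k^c)\le e^{-\epsilon k}\}\ge\epsilon. \tag{1}$$
Otherwise ties are *masked*.

The second section collects some facts about Dirichlet priors. In the third we show that consistency at $P$ survives every enlargement of the prior if and only if the affinity between $P^n$ and the prior predictive decays subexponentially. This requirement is weaker than Barron's merging.

The fourth section contains the main step: masking implies the affinity condition, and hence consistency (Theorem 4.1). The proof uses no single $G$ close to the truth in likelihood, since there may be none in the range of the prior. It shows instead that a sample made of many small clusters, in random order, is hard to tell from an i.i.d. sample.

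The fifth section contains the converses. For every kernel, masking is equivalent to consistency that is uniform over truths with bounded $\alpha$-density and over enlarged priors (Theorem 5.1). With bounded measurement error and a regular known competing risk, it is equivalent to ordinary consistency at all absolutely continuous $G$ (Theorem 5.2).

The sixth section treats curves in white noise, the setting of functional Dirichlet mixtures such as those of Ray and Mallick (2006). For Gaussian base measures we find the limit of the posterior on both sides of the threshold (Theorem 6.1).

## 2 Pre-requisites in Bayesian Nonparametrics

### 2.1 Dirichlet Process Prior

The latent space $\mathcal X$ and the sample space $\mathcal Z$ are Polish, and all sets and functions are Borel. We write $P_G=\int K_x\,G(dx)$, $Pf=\int f\,dP$ and $\|P-Q\|=\sup_B|P(B)-Q(B)|$. Inequalities between measures hold setwise, and $\mathrm{KL}$ is Kullback-Leibler divergence.

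The prior $\Pi$ is the Dirichlet process with parameter $\beta$, of total mass $M\in(0,\infty)$. The prior predictive is $m_n=m_n^\beta=\int P_G^n\,d\Pi(G)$. Put $(M)_n=M(M+1)\cdots(M+n-1)$.

**Fact 2.1 (Antoniak 1974; Lo 1984)** *The latent sample can be generated by drawing a partition $\pi$ of $\{1,\dots,n\}$ with probability $M^{|\pi|}\prod_{B\in\pi}(|B|-1)!/(M)_n$, and giving each block an independent value from $\beta/M$. Thus*
$$m_n^\beta=\frac1{(M)_n}\sum_\pi\ \bigotimes_{B\in\pi}\ (|B|-1)!\int K_x^{B}\,\beta(dx). \tag{2}$$
*The number $J_n$ of blocks is a sum of independent Bernoulli variables with means $M/(M+i-1)$, $i\le n$.*

The ratio $(M)_n/n!$ is bounded above and below by powers of $n+1$. Comparing terms in (2) therefore gives
$$m_n^{\beta'}\ge e^{-o(n)}m_n^\beta\quad(\beta'\ge\beta),\qquad m_n\ge e^{-o(n)}\binom nj^{-1}m_j\otimes m_{n-j}. \tag{3}$$
For the second inequality, keep only the partitions with no block meeting both $\{1,\dots,j\}$ and its complement. We also have
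$$\mathbb E\,n^{J_n/2}\le\exp(\sqrt n\,\mathbb EJ_n)=e^{o(n)}. \tag{4}$$
The terms $o(n)$ are uniform in $j$, in the model, and in total masses lying in a compact subset of $(0,\infty)$.

### 2.2 Posterior Consistency

Let the observations be i.i.d. from $P\ll P_\beta$. Then $P^n\ll m_n$ by (2), so the posterior $\Pi_n$ is determined $P^n$-almost surely and no choice of version is involved.

We call the posterior *consistent* at $P$ if
$$\Pi_n\{G:|P_Gf-Pf|>\eta\}\to0$$
in probability, for every $\eta>0$ and every $f:\mathcal Z\to[0,1]$. If $P=P_{G_0}$, and if weak convergence of $P_G$ to $P_{G_0}$ forces that of $G$ to $G_0$, this gives weak consistency for $G$ itself.

An *enlargement* is a model with possibly larger latent and sample spaces, a kernel extending $K$, and a Dirichlet parameter $\beta'\ge\beta$. The posterior is *stably consistent* at $P$ if it is consistent at $P$ in every enlargement.

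Let $d$ be Hamming distance, the number of coordinates in which two samples differ. "Lipschitz" will mean 1-Lipschitz for $d$.

**Proposition 2.1 (Marton 1996)** *If $F,F'\subset\mathcal Z^n$ and $d(F,F')\ge t$, then $P^n(F)P^n(F')\le e^{-t^2/n}$.*

## 3 A Criterion for Stable Consistency

Define the affinity
$$a_n(P,\beta)=\min_{E\subset\mathcal Z^n}\{P^n(E^c)+m_n^\beta(E)\}.$$
We say that *condition (A)* holds for $(P,\beta)$ if $a_n(P,\beta)^{1/n}\to1$.

**Lemma 3.1** *Given $\eta>0$ and $C\ge1$, there are $\gamma>0$ and $n_0$ with the following property. In any model with $1/C\le M\le C$, if $P\ll P_\beta$, $n\ge n_0$ and $a_n(P,\beta)\ge e^{-\gamma n}$, then for all $f:\mathcal Z\to[0,1]$,*
$$\mathbb E_P\,\Pi_n\{P_Gf\ge Pf+2\eta\}\le e^{-\gamma n}.$$

PROOF. Let $U$ be the set in braces and $\phi(z)$ a symmetric version of its posterior probability. Choose $\delta\in(0,1/2)$ so small that $\binom nj\le e^{\eta^2n/8}$ for $j=\lfloor\delta n\rfloor$, and put $r=n-j$.

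Let $T\subset\mathcal Z^r$ be the set on which the sample mean of $f$ is at most $Pf+\eta$. By Hoeffding's inequality, $P^r(T^c)\le e^{-\eta^2n}$, and $P_G^r(T)\le e^{-\eta^2n}$ for $G\in U$. Hence, for every $B\subset\mathcal Z^j$,
$$\int_{B\times T}\phi\,dm_n=\int_UP_G^j(B)P_G^r(T)\,d\Pi\le e^{-\eta^2n}m_j(B).$$
By (3), for $m_j$-almost every $u$, and so for $P^j$-almost every $u$,
$$\int_T\phi(u,v)\,m_r(dv)\le e^{-7\eta^2n/8+o(n)}.$$

A Hahn decomposition gives $W\subset\mathcal Z^r$ such that $P^r\le e^{\eta^2n/4}m_r$ on $W$ and $m_r(W^c)\le e^{-\eta^2n/4}$. Consequently
$$\int_{\mathcal Z^j\times W}\phi\,dP^n\le e^{-5\eta^2n/8+o(n)}.$$
Let $F$ be the set of samples with no subsample of size $r$ in $W$, and $F'$ the set of samples with all such subsamples in $W$. Summing over the $\binom nj$ subsamples,
$$\int_{F^c}\phi\,dP^n\le e^{-\eta^2n/2+o(n)},\qquad m_n(F'^c)\le e^{-\eta^2n/8}.$$

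Take $\gamma=\min(\delta^2,\eta^2/8)/3$. For large $n$ we have $P^n(F')\ge a_n-m_n(F'^c)\ge e^{-\gamma n}/2$. Two samples differing in at most $j$ places share a subsample of size $r$, so $d(F,F')>\delta n$. Proposition 2.1 gives $P^n(F)\le2e^{-2\gamma n}$, and the result follows. □

We next record what the failure of (A) provides. For $c>0$ fix $\delta=\delta(c)\in(0,1)$ such that $n'=n+\lfloor\delta n\rfloor$ satisfies $\binom{n'}n\le e^{cn/2}$ for all $n$. Suppose that $a_n(P,\beta)\le e^{-cn}$, and let $E$ be a symmetric set attaining the minimum. Let $E_1\subset\mathcal Z^{n'}$ consist of the samples with all subsamples of size $n$ in $E$, and $E_0$ of those with none in $E$. These sets are symmetric, and
$$P^{n'}(E_1^c)\le e^{-cn/2},\qquad m_{n'}(E_0^c)\le e^{-cn/2},\qquad d(E_0,E_1)>\delta n. \tag{5}$$

**Lemma 3.2** *Condition (A) is preserved by enlarging the model, by passing each observation through a further kernel, and by taking total variation limits of $P$.*

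PROOF. The first claim follows from (3), and the second because processing the data cannot reduce an affinity.

For the third, suppose that $a_n(P,\beta)\le e^{-cn}$ infinitely often, and let $\|P'-P\|\le\delta/4$. Couple samples of size $n'$ from $P$ and $P'$ coordinatewise. By Hoeffding's inequality they differ in more than $\delta n$ places with probability at most $e^{-\delta^2n/4}$. By (5), $P'^{\,n'}(E_0)$ and $m_{n'}(E_0^c)$ are both exponentially small. So (A) fails on a neighborhood of $P$. □

**Lemma 3.3** *Let $P\ll P_\beta$ and $c>0$. There is an enlargement, adding unit mass to $\beta$ and a point $\dagger$ to $\mathcal Z$, such that $a_n(P,\beta)\le e^{-cn}$ implies*
$$\mathbb E_P\,\Pi_{n'}\{P_G\{\dagger\}\le\eta\}\le\epsilon_n.$$
*Here $\eta>0$ depends only on $c$, and $\epsilon_n\to0$ depends only on $c$ and $M$.*

PROOF. Put $b=\min(c,\delta^2/4)$ and define $s\in(0,1)$ by $(1-s)^2=e^{-b/2}$. Adjoin a latent point $*$ with $K_*=(1-s)P+s\delta_\dagger$, and use the parameter $\beta+\delta_*$. Write $m'$ for the new predictive. Let $\eta=s\delta/4$ and $U=\{P_G\{\dagger\}\le\eta\}=\{G\{*\}\le\delta/4\}$.

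Given $G\in U$, the probability that more than $\delta n$ of the $n'$ latent values equal $*$ is at most $e^{-\delta^2n/4}$. By (2), given the set of indices with value $*$, any $n$ of the other observations have law $m_n^\beta$. If the sample is in $E_1$, these observations must fall in $E$. Therefore
$$\int_{E_1}\Pi_{n'}(U)\,dm'_{n'}\le2e^{-bn}.$$
On the other hand, the event that all latent values equal $*$ gives $m'_{n'}\ge e^{-bn/2-o(n)}P^{n'}$. With (5) we obtain $\mathbb E_P\Pi_{n'}(U)\le e^{-cn/2}+e^{-bn/2+o(n)}$. □

**Theorem 3.1** *For any kernel and any $P\ll P_\beta$, the posterior is stably consistent at $P$ if and only if (A) holds. In that case the convergence is almost sure.*

PROOF. Under (A), use Lemma 3.2, apply Lemma 3.1 to $f$ and $1-f$, and use the Borel-Cantelli lemma. If (A) fails, Lemma 3.3 gives inconsistency, since $P\{\dagger\}=0$. □

## 4 Bayesian Estimator: Masked Case

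### 4.1 Introduction

Write $R_k=\int K_x^k\,\alpha(dx)$ for the law of $k$ measurements of one subject.

**Lemma 4.1** *Ties are masked if $K_x\ll\mu$ for $\alpha$-almost every $x$. They are also masked if $\mathrm{KL}(R_k,\mu^k)=o(k^2)$.*

PROOF. Let $\mu^k(A_k)\le e^{-\epsilon k^2}$. In the first case, for almost every $x$ choose $\lambda$ with $K_x(dK_x/d\mu\le\lambda)\ge e^{-\epsilon/2}$. Then, for large $k$,
$$K_x^k(A_k^c)\ge e^{-\epsilon k/2}-\lambda^ke^{-\epsilon k^2}>e^{-\epsilon k}.$$
By dominated convergence the second part of (1) fails. In the second case,
$$R_k(A_k)\le\frac{\mathrm{KL}(R_k,\mu^k)+\log2}{\epsilon k^2}\to0,$$
whereas (1) would give $R_k(A_k)\ge\epsilon(1-e^{-\epsilon k})$. □

### 4.2 Hiding the Clusters

The next lemma says that a block of dependent observations can be hidden in a much larger independent sample. Its hypothesis is the "spread" condition used by Frankston, Kahn, Narayanan and Park (2021). The second moment calculation for a planted block is in the manner of Mossel, Niles-Weed, Sun and Zadik (2022).

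**Lemma 4.2** *Let $S$ be a probability on $\mathcal Z^k$ whose marginal on each set $I$ of coordinates satisfies $S_I\le\Lambda^{|I|}P^I$. Suppose that $\Lambda k^2\le l/2$. Then every symmetric Lipschitz $f$ on $\mathcal Z^{l+k}$ satisfies*
$$|(P^l\otimes S)f-P^{l+k}f|\le\sum_{i=1}^k\|S_i-P\|+\Lambda k^2\sqrt{2/l}.$$

PROOF. Let $V\sim P^l$ and $(b_1,\dots,b_k)\sim S$ be independent. Replace $b_k,b_{k-1},\dots,b_1$ in turn by independent draws from $P$. The change in expectation on replacing $b_i$ is $\mathbb E\,D((V,b_1,\dots,b_{i-1}),b_i)$, where
$$D(y,z)=\iint[f(y,z,u)-f(y,z',u)]\,P(dz')P^{k-i}(du).$$
This function is symmetric in $y$ and bounded by one. In $z$ it has oscillation at most one and $P$-integral zero.

Let $q$ be the density of $(b_1,\dots,b_i)$ with respect to $P^i$, and $q_i$ the density of $b_i$. By symmetry the change equals $\int DL\,dP^{l+i}$, where $L(y,z)$ is the average of $q(y_\sigma,z)$ over all injections $\sigma$ of $\{1,\dots,i-1\}$ into the $l+i-1$ coordinates of $y$. If $L(y,z)$ is replaced by $q_i(z)$, the integral is at most $\|S_i-P\|$ in absolute value.

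It remains to bound $L-q_i$. Take two injections $\sigma,\tau$ whose ranges have $t$ points in common. If $t=0$, then $\int q(y_\sigma,z)q(y_\tau,z)=\int q_i^2$. If $t\ge1$, first integrate out the variables occurring only in the first factor. This leaves a marginal density on $t+1$ coordinates, so the whole integral is at most $\Lambda^{t+1}$. For independent uniform $\sigma,\tau$, an overlap of size $t$ has probability at most $(k^2/l)^t$. Hence
$$\int(L-q_i)^2=\int L^2-\int q_i^2\le\sum_{t\ge1}\Lambda^{t+1}(k^2/l)^t\le2\Lambda^2k^2/l.$$
Apply the Cauchy-Schwarz inequality and sum over $i$. □

**Lemma 4.3** *Suppose that ties are masked, $C\ge1$ and $0<\epsilon\le1/(4C^2)$. For all large $n$, uniformly over probabilities $G_0\le C\alpha$ and $M\in[1/C,C]$, there is a probability $Q^{(n)}$ on $\mathcal Z^n$ such that, with $P=P_{G_0}$:*

1. *$Q^{(n)}(B)\le e^{3\sqrt\epsilon\,n}\,m_n^{MG_0}(B)$ for every symmetric set $B$.*
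2. *$|Q^{(n)}f-P^nf|\le50\sqrt\epsilon\,n$ for every symmetric Lipschitz $f$.*

PROOF. Put $k=\lceil\epsilon^{-1/2}\log n\rceil$, and write $n=l+Nk$ with $\sqrt n\le l<\sqrt n+k$.

*One cluster.* Let $R=\int K_x^k\,G_0(dx)$. A Hahn decomposition gives a set $A$ with $\mu^k(A)\le e^{-\epsilon k^2}$ and $R\le e^{\epsilon k^2}\mu^k$ on $A^c$. Let $\Gamma=\{x:K_x^k(A^c)>e^{-\epsilon k}\}$. By masking, for large $k$ we have $G_0(\Gamma^c)\le C\epsilon\le\sqrt\epsilon/2$. Define
$$Q=\int K_x^k(\,\cdot\mid A^c)\,G_0(dx\mid\Gamma),\qquad Q^{(n)}=P^l\otimes Q^N.$$
Then, for large $k$,
$$Q\le2e^{\epsilon k}R,\qquad Q\le e^{2\epsilon k^2}\mu^k,\qquad\frac1k\sum_{i=1}^k\|Q_i-P\|\le2\sqrt\epsilon, \tag{6}$$
where the $Q_i$ are the marginals of $Q$. To see the last bound, note that for $x\in\Gamma$ the conditioned measure has divergence at most $\epsilon k$ from $K_x^k$. The divergences of its marginals from $K_x$ therefore sum to at most $\epsilon k$. By Pinsker's inequality their average distance from $K_x$ is at most $\sqrt{\epsilon/2}$. Conditioning $G_0$ on $\Gamma$ adds at most $\sqrt\epsilon/2$.

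*Proof of 1.* The prior probability that the partition has $l$ singletons and $N$ blocks of size $k$ is
$$w=\frac{n!}{(M)_n}\,\frac{M^{l+N}}{l!\,N!\,k^N}\ge e^{-N\log n-o(n)}\ge e^{-\sqrt\epsilon\,n-o(n)}.$$
For symmetric $B$, (2) gives $m_n^{MG_0}(B)\ge w\,(P^l\otimes R^N)(B)$. By (6), $Q^{(n)}\le2^Ne^{\epsilon n}P^l\otimes R^N$. This proves 1.

*Making the cluster spread.* Let $(b_1,\dots,b_k)\sim Q$. Let $g_i$ be the conditional $\mu$-density of $b_i$ given its predecessors, evaluated at $b_i$. Put $p=dP/d\mu$ and $\lambda=n^{1/10}$. Call $i$ *bad* if $g_i>\lambda$ or $p(b_i)<1/\lambda$.

By (6), $\sum_i\mathbb E\log g_i\le2\epsilon k^2$. The negative part of each $\log g_i$ has mean at most one. Also $P(p<1/\lambda)\le1/\lambda$. So the expected fraction of bad indices is at most
$$\frac{2\epsilon k+1}{\log\lambda}+2\sqrt\epsilon+\frac1\lambda\le23\sqrt\epsilon$$
for large $n$.

Replace each bad $b_i$ by a fresh draw from $P$, and let $S$ be the law of the resulting vector. Given the original and modified values at all earlier indices, the law of the $i$th modified value is at most $\Lambda P$, where $\Lambda=\lambda^2+1$. Integrating from the last index backwards gives $S_I\le\Lambda^{|I|}P^I$ for every $I$. Moreover $k^{-1}\sum_i\|S_i-P\|\le25\sqrt\epsilon$.

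*Proof of 2.* Passing from $P^l\otimes Q^N$ to $P^l\otimes S^N$ changes the integral of $f$ by at most $23\sqrt\epsilon\,n$. Now replace the $N$ factors $S$ by $P^k$, one at a time. At each step hold the other blocks fixed and apply Lemma 4.2, always with the same first $l$ coordinates. The lemma applies since $\Lambda k^2/l\to0$. The total change is at most
$$n\big(25\sqrt\epsilon+\Lambda k\sqrt{2/l}\big),$$
and $\Lambda k/\sqrt l=O(n^{-1/20}\log n)$. □

### 4.3 Consistency of the Posterior

**Theorem 4.1** *Suppose that ties are masked for $(K,\alpha)$.*

1. *For each $C\ge1$, $a_n(P_{G_0},MG_0)^{1/n}\to1$ uniformly over probabilities $G_0\le C\alpha$ and $M\in[1/C,C]$.*
2. *If $\alpha\ll\beta$, then (A) holds at every $P$ in the total variation closure of $\{P_{G_0}:G_0\ll\alpha\}$. At every such $P$ the posterior is stably consistent, with almost sure convergence.*

PROOF. If 1 fails, there is a $c>0$ such that $a_n\le e^{-cn}$ for infinitely many $n$, with $G_0$ and $M$ possibly depending on $n$. Take the sets in (5). Choose $\epsilon$ so small that Lemma 4.3 applies, $6\sqrt\epsilon<c/2$ and $100\sqrt\epsilon<\delta/2$. Since $n'\le2n$, part 1 of that lemma gives $Q^{(n')}(E_0^c)\to0$.

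Take a compact symmetric $E_2\subset E_1$ with $P^{n'}(E_2^c)\le2e^{-cn/2}$, and put $f=d(\cdot,E_2)$. This function is symmetric and Lipschitz, and it is Borel because its sublevel sets are closed. We have $P^{n'}f\to0$, while $Q^{(n')}f\ge(1-o(1))\delta n$. Part 2 of Lemma 4.3 bounds the difference by $\delta n/2$, a contradiction.

For 2, first suppose that $G_0\le C\alpha$ and $G_0\le C\beta$. Condition (A) holds for $(P_{G_0},G_0/C)$ by 1, and so for $(P_{G_0},\beta)$ by Lemma 3.2. As $C$ varies, such $G_0$ are dense in total variation among the probabilities absolutely continuous with respect to $\alpha$. Apply Lemma 3.2 again, and then Theorem 3.1. □

**Remark 4.1** By Lemma 4.1, the theorem covers every dominated kernel, with no continuity, moment or entropy condition.

## 5 Bayesian Estimator: Detectable Case

### 5.1 Arbitrary Kernels

**Theorem 5.1** *For any $K$ and $\alpha$, ties are masked if and only if, for all $C\ge1$ and $\eta>0$,*
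$$\sup\ \mathbb E_{P_{G_0}}\Pi_n\{|P_Gf-P_{G_0}f|>\eta\}\to0.$$
*The supremum is over probabilities $G_0\le C\alpha$, over enlargements whose Dirichlet parameter is at least $G_0/C$ and has mass at most $C$, and over functions $f$ with values in $[0,1]$.*

PROOF. If ties are masked, combine Theorem 4.1(1), (3) and Lemma 3.1.

Conversely, assume (1), and let $\Gamma_k$ be the set of $x$ appearing there. Put $G_0=\alpha(\cdot\mid\Gamma_k)\le\alpha/\epsilon$, $P=P_{G_0}$ and $n=\lfloor e^{\epsilon k/2}\rfloor$. Let $E$ be the event that the sample contains fewer than $n/(2k)$ disjoint ordered $k$-tuples lying in $A_k$. Since $P\le\mu/\epsilon$, a union bound gives, for large $k$,
$$P^n(E^c)\le\big(n^k\epsilon^{-k}e^{-\epsilon k^2}\big)^{\lceil n/(2k)\rceil}\le e^{-n}.$$

Under $m_n^{G_0}$, condition on the partition and the latent values, and cut each block into groups of size $k$. There are between $n/k-J_n$ and $n/k$ complete groups. They miss $A_k$ independently, each with probability at most $e^{-\epsilon k}\le e^{-\epsilon k/5}$. On $E$, more than $n/(2k)-J_n$ of them miss. Since $e^{\epsilon k/5}\le\sqrt n$, (4) gives
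$$m_n^{G_0}(E)\le2^{n/k}e^{-\epsilon n/10}\,\mathbb E\,n^{J_n/2}=e^{-\epsilon n/10+o(n)}.$$
Thus $a_n(P,G_0)\le e^{-cn}$ along this sequence, for a fixed $c>0$. By Lemma 3.3 the supremum does not tend to zero for $C=\max(2,1/\epsilon)$ and some $\eta>0$. □

### 5.2 A Known Competing Risk

A competing risk can play the part of the added point $*$, and then neither enlargement nor uniformity is needed. We work with log-lifetimes and observe
$$Z=(X+\xi)\wedge Y,$$
where $X$, $\xi$ and $Y$ are independent. Bars denote survival functions. We assume the following.

- The error $\xi$ has an arbitrary known law, with $|\xi|\le B$.
- The known law $F_0$ of $Y$ has a positive continuous density $f_0$, and $\inf_{z\ge0}f_0(z)/\bar F_0(z)>0$.
- The Dirichlet parameter $\beta$ is equivalent to Lebesgue measure.

In this subsection $K_x$ is the law of $x+\xi$, and $\alpha$ has density $e^{-|x|}/2$. The predictive and the posterior refer to the observations $Z_i$.

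**Theorem 5.2** *Under these assumptions, the posterior for $G$ is weakly consistent at every absolutely continuous $G_0$ if and only if ties are masked for $(K,\alpha)$.*

PROOF. Suppose that ties are masked. Theorem 4.1 gives (A) for observations $X+\xi$, and Lemma 3.2 transfers it to $Z$. So the posterior for the law of $Z$ is consistent. Since $\bar F_0$ is positive and continuous, weak convergence of the law of $Z$ implies that of $X+\xi$. As $\xi$ is bounded, the laws of $X$ are then tight, and the characteristic function of $\xi$ has only isolated zeros. Hence the laws of $X$ converge too.

Now assume (1), with $\epsilon\le1$.

*A test that works on a whole interval.* For a fixed large $b$, the set of $x$ in (1) has a subset $\Gamma_k\subset[-b,b]$ of Lebesgue measure $|\Gamma_k|\ge\epsilon$. Choose $I=(a,a+1)$ so far to the left that $\bar F_0(a+1+B)\ge e^{-\epsilon/2}$. Put $D=b+|a|+1$, $V=[a-B,a+1+B]$ and
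$$A_k'=\big\{z\in V^k:\ |\{u\in[-D,D]:z+u\mathbf 1\in A_k\}|\ge\epsilon/2\big\},$$
where $\mathbf 1=(1,\dots,1)$. Shifting $\mu$ by $u$ multiplies its density by at most $e^{|u|}$. By Fubini's theorem and Markov's inequality,
$$\mu^k(A_k')\le(4D/\epsilon)\,e^{Dk-\epsilon k^2}.$$
The expected Lebesgue measure of $\{s\in\Gamma_k:(s+\xi_1,\dots,s+\xi_k)\notin A_k\}$ is at most $|\Gamma_k|e^{-\epsilon k}$. Taking $u=s-x$ and using Markov's inequality, we get $K_x^k(A_k'^{\,c})\le2e^{-\epsilon k}$ for every $x\in I$.

Call a subject *uncensored* if $X+\xi<Y$. Given $X=x\in I$, this has probability at least $e^{-\epsilon/2}\ge1/2$, and the conditional law of $Z$ is then at most $e^{\epsilon/2}K_x$. So $k$ uncensored subjects with a common value in $I$ miss $A_k'$ with probability at most $2e^{-\epsilon k/2}\le e^{-\epsilon k/5}$, for large $k$.

*The true distribution.* Let $\ell\in(0,1]$ be a lower bound for $f_0/\bar F_0$ on $[a-B,\infty)$, and fix $0<t<\epsilon\ell^2/120$. Choose $T>a+1+2B$ with $\bar F_0(T-B)\le t^2$. Let $G_0$ spread mass $t$ uniformly on $I$ and mass $1-t$ uniformly on $(T,T+1)$.

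If $X+\xi$ has law $H$ and density $h$, the true law $P$ of $Z$ has density $p=\bar Hf_0+h\bar F_0$. Thus $|p/f_0-1|$ is at most $t/\ell$ to the left of $T-B$, and at most $1/\ell$ elsewhere. It follows that
$$\mathrm{KL}(P,F_0)\le\int(p/f_0-1)^2\,dF_0\le2t^2/\ell^2.$$
With prior probability $e^{-o(n)}$ all the latent values exceed $T+1+2B$. Therefore $m_n\ge e^{-o(n)}F_0^n$ on $(-\infty,T+1+B]^n$, a set which carries $P^n$. By the law of large numbers,
$$P^n\le e^{3t^2n/\ell^2+o(n)}\,m_n\quad\text{on a set of }P^n\text{-probability tending to one.} \tag{7}$$

*The posterior leaves $G_0$.* Put $n=\lfloor e^{\epsilon k/2}\rfloor$. Let $E$ be the event that no ordered $k$-tuple of distinct observations lies in $A_k'$. Since $dP/d\mu$ is bounded on $V$, we have $P^n(E^c)\le n^ke^{O(k)-\epsilon k^2}\to0$.

Consider the weak neighborhood $U=\{G(I)>t/2\}$ of $G_0$. Let $L$ count the uncensored subjects with latent value in $I$. Given $G\in U$, this count is binomial with mean at least $tn/4$. So $L<tn/8$ has conditional probability at most $e^{-tn/32}$.

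Given the latent values and the censoring indicators, these $L$ subjects contain at least $L/k-J_n$ disjoint groups of size $k$, each with a common latent value. On $E$ all the groups miss $A_k'$. Using $e^{\epsilon k/5}\le\sqrt n$ and (4),
$$\int_E\Pi_n(U)\,dm_n\le e^{-tn/32}+e^{-\epsilon tn/40}\,\mathbb E\,n^{J_n/2}=e^{-\epsilon tn/40+o(n)}.$$
By (7) and the choice of $t$, $\Pi_n(U)\to0$ in probability along this sequence of sample sizes. □

**Remark 5.1** Absolutely continuous errors mask ties, by Lemma 4.1. In the other direction, suppose that $\xi$ gives mass $\rho>0$ to a compact set $N$, and that the closed $\delta$-neighborhood $N^\delta$ has Lebesgue measure at most $\exp(-c\sqrt{\log(1/\delta)})$ along a sequence $\delta\to0$. Then ties are detectable.

Indeed, take $k=\lceil4\sqrt{\log(1/\delta)}/(c\rho)\rceil$. Let $A_k$ be the event that, for some $x'\in\delta\mathbb Z\cap[0,1]$, at least $\rho k/2$ coordinates lie in $x'+N^\delta$. Then $\mu^k(A_k)\le2^{k+1}\delta$, and $K_x^k(A_k^c)\le e^{-\rho^2k/2}$ for $x\in[0,1]$. This covers the Cantor distribution and every error with an atom. The case $\xi=0$ is the model of Shyamalkumar (1996), who found the limit of the Bayes estimator there.

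**Remark 5.2** Some singular errors mask ties. Let $\xi\in[0,1)$ follow the Riesz product $\prod_j(1+r_j\cos2\pi4^jx)$, where $|r_j|\le1$, $\sum r_j^2=\infty$ and $\sum r_j^4<\infty$. This law is singular (Zygmund 1959, Chapter V).

Let $\psi_k$ be the density of $(X+\xi_i\bmod1)_{i\le k}$ for $X$ uniform on $[0,1)$. Use Parseval's identity, first for finite products, together with $(1+cy)^k\le\cosh kc+y\sinh kc$ for $|y|\le1$ and $0\le c\le1$. This shows that $\psi_k$ exists and that
$$\int\psi_k^2\le\prod_j\cosh(kr_j^2/2)=e^{o(k^2)}.$$
If $\mu^k(A_k)\le e^{-\epsilon k^2}$, the part of $A_k$ in $[-b,b+1]^k$ has Lebesgue measure at most $e^{O(k)-\epsilon k^2}$. By the Cauchy-Schwarz inequality, $\int_{-b}^bK_x^k(A_k)\,\alpha(dx)\to0$ for every $b$, which rules out (1).

## 6 Curves in White Noise

### 6.1 Gaussian Base Measures

Let $\mathcal X=\mathcal Z=\mathbb R^{\mathbb N}$ with the product topology, and take
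$$K_x=\bigotimes_jN(x_j,1),\qquad\alpha=\bigotimes_jN(0,v_j),\qquad\beta=M\alpha,$$
where $v_j>0$. Put $\rho_j=v_j/(1+v_j)$.

**Theorem 6.1** *Let $G_0$ be any probability with $P=P_{G_0}\ll\mu$.*

1. *If $\sum v_j^2<\infty$, ties are masked, and the posterior for $G$ is almost surely weakly consistent at $G_0$.*
2. *If $\sum v_j^2<\infty$ and $\sum v_j=\infty$, then $P_G\perp P$ for $\Pi$-almost every $G$.*
3. *If $\sum v_j^2=\infty$, ties are detectable, and the posterior concentrates almost surely at the law $G_*$ of $(\rho_jZ_j+\sqrt{\rho_j}\,\zeta_j)_j$. Here $Z\sim P$, and the $\zeta_j$ are standard normal, independent of each other and of $Z$. We have $G_*=G_0$ only when $G_0=\alpha$.*

PROOF. For 1, a direct calculation gives
$$\mathrm{KL}(R_k,\mu^k)=\frac12\sum_j[k\log(1+v_j)-\log(1+kv_j)]\le\sum_j\min(kv_j,k^2v_j^2).$$
This is $o(k^2)$ by dominated convergence, so Lemma 4.1 applies.

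Next, let $P_J$ be the product of the marginal of $P$ on the first $J$ coordinates and the marginal of $\mu$ on the others. Martingale convergence of $dP/d\mu$ gives $\|P_J-P\|\to0$. The measure $P_J$ arises from the corresponding product of marginals of $G_0$ and $\alpha$. Adding small normal noise to the first $J$ latent coordinates makes that product absolutely continuous with respect to $\alpha$, and changes $P_J$ arbitrarily little. So Theorem 4.1(2) applies to $P$. Finite-dimensional characteristic functions show that weak convergence of $P_G$ implies that of $G$.

For 2 we use the dichotomy of Kakutani (1948). Since $\sum v_j^2<\infty$, $\mu$ is equivalent to $K_0$. Since $\sum v_j=\infty$, $\alpha$-almost every $x$ lies outside $\ell^2$, and then $K_x\perp K_0$. Almost every $G$ is a countable mixture of such points.

For 3, the $j$th coordinates of a pair drawn from $R_2$ have correlation $\rho_j$, and $\sum\rho_j^2=\infty$. By the same dichotomy there is a set $N$ with $R_2(N)=1$ and $\mu^2(N)=0$. Taking $A_k=\{(z_1,z_2)\in N\}$ verifies (1).

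Almost surely no pair of observations lies in $N$. On that event only the partition into singletons contributes to (2). So the $X_i$ are a posteriori independent, with the conditional laws $\alpha(\cdot\mid Z_i)=\bigotimes_jN(\rho_jZ_{ij},\rho_j)$. Given the $X_i$, $G$ is Dirichlet with parameter $M\alpha+\sum\delta_{X_i}$. For bounded $g$, the posterior variance of $Gg$ is therefore $O(1/n)$, and its posterior mean tends almost surely to $G_*g$. A countable convergence determining class of functions $g$ gives the stated limit.

Finally, $G_0\mapsto G_*$ is one step of independent Gaussian autoregressions with coefficients $\rho_j<1$. Iterating on finitely many coordinates shows that its only fixed point is $\alpha$. □

**Remark 6.1** The hypothesis $P\ll\mu$ holds for all $G_0\ll\alpha$. In case 1 it also holds for every $G_0$ on $\ell^2$, and in particular for finite mixtures of square-summable signals.

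**Remark 6.2** Let the base measure be fractional Brownian motion on $[0,1]$ with index $H\in(1/2,1)$, and let the noise be Brownian motion. In the eigenbasis of the operator with kernel $H(2H-1)|s-t|^{2H-2}$, this is the model above, with the $v_j$ as eigenvalues. The kernel is square integrable exactly when $H>3/4$. So, in these coordinates, consistency at all $G_0\ll\alpha$ holds exactly when $H>3/4$. This is the threshold that Cheridito (2001) found for equivalence of mixed fractional and ordinary Brownian motion.

### 6.2 Sparse Base Measures

In the Gaussian case, detectable ties are already revealed by two measurements. The next example has a boundary at the scale $k^2$ itself. Keep the same kernel, and under $\alpha$ let the $X_j$ be independent Bernoulli variables with nonincreasing means $p_j\le1/4$. Put $s_N=\sum_{j\le N}p_j$.

**Proposition 6.1** *Ties are masked if and only if $s_N=o(\log N)$.*

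PROOF. The contribution of coordinate $j$ to $\mathrm{KL}(R_k,\mu^k)$ is at most its divergence from $N(0,1)^k$. By convexity and the chi-square bound, this is at most $\min(kp_j/2,\ p_j^2e^k)$. Suppose that $s_N=o(\log N)$. Split the sum at $j=e^{2k}$ and use $p_j\le s_j/j$. The total is $o(k^2)$, and Lemma 4.1 applies.

Suppose instead that $s_N\ge2c\log N$ infinitely often. Put $k=\lceil80\log N\rceil$ and $L=\lceil c\log N\rceil$. Let $A_k$ be the event that the average of the $k$ observations exceeds $1/2$ in at least $L$ of the first $N$ coordinates. Under $\mu^k$ the coordinates do so independently, each with probability at most $e^{-k/40}$. Hence $\mu^k(A_k)\le N^{-L}$. With $\alpha$-probability tending to one, $x$ has at least $L$ ones among these coordinates, and then $K_x^k(A_k^c)\le Le^{-k/8}$. This is (1). □

### 6.3 Discussion and heuristics

The exponent $k^2$ comes from a balance. The Dirichlet prior charges about $\log n$, on the log scale, for each cluster. Splitting the sample into clusters of size $k$ therefore costs $(n/k)\log n$, which is negligible once $k$ is much larger than $\log n$. The sample offers about $n^k=e^{o(k^2)}$ candidate clusters of such a size. If a cluster can be imitated by an event of probability $e^{-o(k^2)}$, the posterior has enough candidates to find the ties it expects. If not, it pays a price linear in $n$, and may prefer a wrong explanation that avoids this price.

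## 7 Concluding Remarks

We have seen that the effect of the discreteness of a Dirichlet prior is governed by how well repeated measurements of one subject can be recognized. Kullback-Leibler support is sufficient for consistency, but Theorem 6.1 shows how far it is from necessary, even for mixtures with Gaussian noise.

The converse for arbitrary kernels concerns uniform consistency under enlargement, and some such qualification is unavoidable. With direct observations and a continuous base measure, ties are detectable and yet the posterior is consistent (Ferguson 1973), because it has no other explanation to turn to. We have not characterized ordinary consistency for every kernel, and we give no rates of convergence.
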